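\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\eps{\varepsilon}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{On the number of iterations of DBA: simpler proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DTW Barycenter Averaging (DBA) is a standard heuristic for summarising $n$ sequences of $m$ points in $\RR^d$ by one sequence of $k$ points. Br\"uning, Driemel, Erg\"ur and R\"oglin showed that it can take $2^{\Omega(k)}$ iterations on two sequences of length $\Theta(k)$ in the plane. Their proof makes DBA imitate the $k$-means algorithm on an instance of Vattani, and it relies on his analysis of that instance. We give a direct proof that uses no earlier result. We place heavy points on a rectangular spiral, so that an iteration of DBA becomes a local update of a chain of counters and switches. One calculation of inner products gives the update rules, and a short induction shows that they run for $8(2^{\lfloor k/2\rfloor}-1)$ steps. The proof works for every $n$, including $n=1$. We also shorten the proof of the smoothed upper bound of the same authors. The new version needs no real algebraic geometry and gives smaller polynomial factors.
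\end{abstract}

\section{Introduction}

The DBA algorithm of Petitjean, Ketterlin and Gan\c{c}arski~\cite{petitjean} computes an average of a collection of time series under dynamic time warping (DTW). It aligns each input sequence with a candidate average, moves each point of the candidate to the centroid of the points aligned with it, and repeats. It thus resembles Lloyd's $k$-means algorithm, except that the assignment of points to centers has to respect the order of the sequences.

The number of iterations of DBA was first analysed by Br\"uning, Driemel, Erg\"ur and R\"oglin~\cite{bder}, who proved an exponential lower bound in the worst case and an upper bound in the smoothed model. Their lower bound has two layers. The first is Vattani's exponential $k$-means instance~\cite{vattani}, whose gadgets consist of seven weighted points in finely tuned positions, together with his description of the entire run on it. The second is a simulation. The points are threaded onto two sequences, the $k$-means assignments are repaired so that they become warping paths, and the repaired assignments are shown to stay optimal although the centers have moved. Manthey and van Rhijn~\cite{hartigan} simplified Vattani's gadgets for the Hartigan--Wong method. They use the freedom to choose which point moves next, which DBA does not offer.

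\subparagraph{Objective}
Our aim is a proof of the lower bound that needs neither layer. We keep Vattani's plan of a chain of geometrically growing gadgets with weighted points, in which each gadget restarts its smaller neighbour twice. Related constructions are known for threshold networks~\cite{goles,haken} and for valued constraints on a path~\cite{kaznatcheev}. The new part is how the plan is realised. The order constraint, which is the obstacle in the simulation, now helps us: it leaves each movable point with only two possible centers. Heavy points keep all centers almost fixed, so the choice between the two is governed by a linear expression, and we can set the constant term of this expression freely for each point. As a result, no positions have to be found or checked numerically.

\subparagraph{Overview}
Section~\ref{sec:smoothed} treats the smoothed upper bound. There we follow the potential argument of~\cite{bder} and remove its dependence on the Oleinik--Petrovsky--Thom--Milnor theorem. Section~\ref{sec:lower} contains our main contribution and can be read without Section~\ref{sec:smoothed}. It shows that for every $n\geq 1$ there are $n$ sequences of length $\Theta(k)$ in the plane on which DBA needs $2^{\Omega(k)}$ iterations (Theorem~\ref{thm:lower}). The case $n=2$ is the lower bound of~\cite{bder}. As in that paper, the initial assignment is part of the instance.

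\subsection{Preliminaries}

A \emph{warping path} is a sequence of index pairs that leads from $(1,1)$ to $(m,k)$ in steps $(1,0)$, $(0,1)$ and $(1,1)$. Given sequences $\gamma=(p_1,\dots,p_m)$ and $C=(c_1,\dots,c_k)$ in $\RR^d$, a pair $(t,i)$ on the path \emph{matches} the point $p_t$ to the \emph{center} $c_i$ at cost $\norm{p_t-c_i}^2$. A path of least total cost is \emph{optimal}.

An \emph{assignment map} $\pi$ for input sequences $\gamma_1,\dots,\gamma_n$ of length $m$ consists of one warping path per sequence. Its \emph{cluster} $S_i(\pi)$ consists of the input points matched to the $i$-th center. Input points are distinguished by their indices, so repeated positions count with multiplicity. A cluster contains a nonempty interval from each sequence, and the clusters determine $\pi$. We write $c(S)$ for the centroid of $S$ and put
\begin{gather*}
c_i(\pi)=c(S_i(\pi)),\qquad C_\pi=(c_1(\pi),\dots,c_k(\pi)),\\
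\Psi_\pi(x)=\sum_{i=1}^k\sum_{p\in S_i(\pi)}\norm{p-x_i}^2,\qquad \Phi(\pi)=\Psi_\pi(C_\pi).
\end{gather*}

\subsection{The DBA Algorithm}

DBA starts with an assignment map $\pi_0$. In iteration $j\geq1$ it forms $\pi_j$ from optimal warping paths between the input sequences and $C_{\pi_{j-1}}$, and it stops if $\Phi(\pi_j)=\Phi(\pi_{j-1})$. By the optimality of $\pi_j$ and by expanding squares around the centroids,
\begin{equation}\label{eq:drop}
\Phi(\pi_{j-1})\;\geq\;\Psi_{\pi_j}(C_{\pi_{j-1}})\;=\;\Phi(\pi_j)+\sum_{i=1}^k\abs{S_i(\pi_j)}\,\norm{c_i(\pi_j)-c_i(\pi_{j-1})}^2 .
\end{equation}
If the optimal paths are unique and $\pi_j\neq\pi_{j-1}$, then the inequality is strict and DBA continues.\footnote{The stopping test may also be applied to the values $\Psi_{\pi_j}(C_{\pi_{j-1}})$. By~\eqref{eq:drop}, the last statement remains true, and the run is at most one iteration longer. Both of our theorems therefore hold for this variant too.}

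\section{Smoothed Analysis}\label{sec:smoothed}

In the model of~\cite{bder}, the $nm$ input points are chosen arbitrarily in $[0,1]^d$. Every coordinate then receives independent Gaussian noise with mean $0$ and standard deviation $\sigma\leq1$. Let $T$ be the number of iterations, for any choice of $\pi_0$.

\begin{theorem}\label{thm:smoothed}
For $d\geq2$ we have $\EE[T]=O\bigl(n^2m^{8n/d+4}\,d\,k^3/\sigma^2\bigr)$.
\end{theorem}

This implies the bound $O(n^2m^{8n/d+6}d^4k^6\ln(nm)^4/\sigma^2)$ of~\cite{bder}. The potential argument and the union bound over pairs of clusters below are theirs. We shorten the proof by cutting off the tail of $T$ at the number of assignment maps, as is customary for $k$-means~\cite{amr}.

There are at most $L=3^{n(m+k)}$ assignment maps. The maps $\pi_0,\dots,\pi_{T-1}$ have distinct costs, so $T\leq L$. There are at most $Q=\binom{m+1}{2}^n$ possible clusters. Put
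\[
B=k(6nmd+8\ln L)\qquad\text{and}\qquad K=Q^{4/d}\,nm^2B/\sigma^2 .
\]

\begin{lemma}\label{lem:tail}
For every integer $t\geq1$ we have $\PP\{T>t\}\leq 1/L+(K/t)^{d/2}$.
\end{lemma}
\begin{proof}
Write the noise as $\sigma Z$, where $Z$ is a standard Gaussian vector in $\RR^{nmd}$. Each point lies in at most $k$ clusters, so $\Phi(\pi_0)\leq\Psi_{\pi_0}(0)\leq k(2nmd+2\norm{Z}^2)$. Since $\EE[e^{\norm{Z}^2/4}]=2^{nmd/2}$, Markov's inequality gives $\PP\{\norm{Z}^2>2nmd+4\ln L\}\leq1/L$. Hence $\PP\{\Phi(\pi_0)>B\}\leq 1/L$.

Let $\Delta$ be the minimum of $\norm{c(S)-c(S')}$ over all possible clusters $S\neq S'$. For one such pair, choose a point that belongs to exactly one of $S,S'$ and condition on all other points. The event $\norm{c(S)-c(S')}\leq\eps$ confines the chosen point to a ball of radius $nm\eps$. This ball has volume at most $(2nm\eps)^d$, and the Gaussian density is at most $(2\sigma)^{-d}$. Thus $\PP\{\Delta\leq\eps\}\leq Q^2(nm\eps/\sigma)^d$.

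If $T>t$, then each of the first $t$ iterations changes a cluster, and \eqref{eq:drop} yields $tn\Delta^2\leq\Phi(\pi_0)$. The lemma follows with $\eps^2=B/(tn)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
For $m=1$ there is only one assignment map, so let $m\geq2$. Then $Q\leq(3/4)^nm^{2n}$, and $K=O(Q^{4/d}n^2m^3dk^2/\sigma^2)$. By Lemma~\ref{lem:tail},
\[
\EE[T]=\sum_{t=0}^{L-1}\PP\{T>t\}\leq2+\sum_{t=1}^{L}\min\{1,(K/t)^{d/2}\}.
\]
For $d\geq3$ the last sum is at most $\int_0^\infty\min\{1,(K/t)^{3/2}\}\,dt=3K$. For $d=2$ it is at most $K(1+\ln L)=O(Knmk)$, and the extra factor $n$ is absorbed by $nQ^2\leq n(9/16)^nm^{4n}\leq m^{4n}$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We construct a single sequence $\gamma$ in the plane on which DBA is slow. Throughout this section, $k\geq2$ and $N=\lfloor k/2\rfloor$.

\subsection{Construction}

We first describe the process that DBA will carry out. It runs on a chain of gadgets $G_1,\dots,G_{2N-1}$. For odd $j$, the gadget $G_j$ is a \emph{counter} with a value $b_j\in\{0,\dots,8\}$. For even $j$, it is a \emph{switch} with a value $b_j\in\{0,1\}$. We call $b=(b_1,\dots,b_{2N-1})$ a \emph{state}, and we fix the boundary values $b_0=1$ and $b_{2N}=0$. In one step, all gadgets are updated simultaneously by the following rules.

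\begin{description}
\item[Counter rule.] If $b_{j+1}=1$, then $b_j$ is reset to $0$. Otherwise $b_j$ increases by one, except that it stays at $8$, and that it waits at $3$ and at $7$ while $b_{j-1}=0$.
\item[Switch rule.] The new value of $b_j$ is $1$ if $b_{j+1}\in\{0,4,8\}$, and it is $0$ if $b_{j+1}\in\{1,2,5,6\}$. If $b_{j+1}\in\{3,7\}$, then the new value is $1$ exactly if $b_j=1$ or $b_{j-1}\in\{0,8\}$.
\end{description}

On its way from $0$ to $8$, a counter therefore waits twice for the counter below it to reach $8$. Each time, the switch between them releases the upper counter and resets the lower one.

We now turn to the geometry. Let $\mu=1000$. For $j\in\mathbb Z$, let $e_j$ be the vector $(\mu^j,0)$ rotated by $j$ right angles, so that
\begin{equation}\label{eq:spiral}
\norm{e_j}=\mu^j,\qquad e_{j+1}\perp e_j,\qquad e_{j+2}=-\mu^2e_j .
\end{equation}
The \emph{anchors} $a_1,\dots,a_k$ are the corners of the spiral given by $a_1=0$ and $a_{j+1}=a_j+2e_j$. The input sequence is
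\[
\gamma=\underbrace{a_1,\dots,a_1}_{M},\;G_1,\;\underbrace{a_2,\dots,a_2}_{M},\;G_2,\;\dots,\;G_{k-1},\;\underbrace{a_k,\dots,a_k}_{M},
\]
where $M$ is a large constant. Here a counter $G_j$ stands for eight points $p_{j,1},\dots,p_{j,8}$, and a switch $G_j$ stands for one point $p_{j,1}$. If $k$ is odd, the extra gadget $G_{2N}$ is empty. The points of $G_j$ lie almost on the bisector of $a_j$ and $a_{j+1}$:
\[
p_{j,t}=a_j+\Bigl(1+\frac{\theta_{j,t}}{M}\Bigr)e_j+h_{j,t}\,e_{j-1}.
\]
For a switch we set $h_{j,1}=0$. For a counter we set $h_{j,t}=h_t:=y_t-y_{t-1}$, where
\[
(y_0,y_1,\dots,y_8)=(100,\,-3,\,-3,\,0,\,1,\,-3,\,-3,\,0,\,2).
\]
The signs of these numbers encode the three cases of the switch rule, and the large value $y_0$ will cause the reset. The \emph{offsets} $\theta_{j,t}$ are chosen in Lemma~\ref{lem:gain}. They do not depend on $M$ and are bounded by an absolute constant.

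A state $b$ defines a warping path $\pi(b)$. It matches all copies of $a_j$ and the first $b_j$ points of $G_j$ to the $j$-th center, and the remaining points of $G_j$ to the $(j+1)$-st center.

\subsection{Analysis}

From now on, the constants hidden in $O(\cdot)$ are independent of $j$, $k$, $M$ and the state. Fix a state $b$ and write $c_j=c_j(\pi(b))$. We define the \emph{gain} of $p_{j,t}$ as
\[
g_{j,t}=\frac{M}{2\mu^{2j-2}}\Bigl(\norm{p_{j,t}-c_{j+1}}^2-\norm{p_{j,t}-c_j}^2\Bigr).
\]
Up to scaling, it is the amount saved by matching this point to $c_j$ instead of $c_{j+1}$.

\begin{lemma}\label{lem:gain}
Let $\eps_4=\eps_8=-\frac12$, and let $\eps_t=200$ for all other $t$. The offsets can be chosen such that in every state, up to an error of $O(1/M)$,
\begin{align}
g_{j,1}&=\mu^2(2b_j+y_{b_{j+1}})+y_{b_{j-1}}-\tfrac32&&\text{for a switch,}\label{eq:switch}\\
g_{j,t}&=2\mu^2(b_j-t+1)+\mu^2h_tb_{j+1}+r_t&&\text{for a counter,}\label{eq:counter}
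\end{align}
where $r_t=h_t(2y_{b_j}-2y_{t-1}+b_{j-1})+\eps_t$.
\end{lemma}
\begin{proof}
Consider any bounded offsets. The $j$-th cluster consists of $M$ copies of $a_j$ and at most nine other points $p$. Let $s_j$ be the sum of $p-a_j$ over these points, computed with all offsets set to zero. Then
\begin{equation}\label{eq:center}
c_j=a_j+s_j/M+O(\mu^j/M^2)\qquad\text{and}\qquad \norm{s_j}=O(\mu^j).
\end{equation}
Put $Y_j=y_{b_j}$ for odd $j$ and $Y_j=0$ for even $j$. The points $p_{j,t}$ with $t\leq b_j$ contribute $e_j+h_{j,t}e_{j-1}$ to $s_j$, and the points $p_{j-1,t}$ with $t>b_{j-1}$ contribute $-e_{j-1}+h_{j-1,t}e_{j-2}$. The sums telescope, so for $j\leq 2N$,
\[
s_j=u_j+b_je_j+(Y_j+b_{j-1})e_{j-1}-Y_{j-1}e_{j-2},
\]
where the vector $u_j=O(\mu^j)$ does not depend on the state, the offsets or $M$. We expand the squares in the gain using~\eqref{eq:center} and evaluate the inner products using~\eqref{eq:spiral}:
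\begin{align*}
g_{j,t}&=-2\mu^2\theta_{j,t}+\frac{\langle e_j,\,s_j+s_{j+1}\rangle+h_{j,t}\langle e_{j-1},\,s_j-s_{j+1}\rangle}{\mu^{2j-2}}+O(1/M)\\
&=(\kappa_{j,t}-2\mu^2\theta_{j,t})+\mu^2(2b_j+Y_{j+1})+Y_{j-1}+h_{j,t}(2Y_j+b_{j-1}+\mu^2b_{j+1})+O(1/M).
\end{align*}
Here $\kappa_{j,t}=O(1)$ is the contribution of $u_j$ and $u_{j+1}$. Hence we can give the constant term $\kappa_{j,t}-2\mu^2\theta_{j,t}$ any fixed value by a bounded choice of $\theta_{j,t}$ that is independent of $M$ and of the state. For a switch we have $h_{j,1}=0$, and we take the value $-\frac32$. For a counter we have $Y_{j-1}=Y_{j+1}=0$, and we take the value $\eps_t-2\mu^2(t-1)-2h_ty_{t-1}$.
\end{proof}

Next we show that the anchors exclude all warping paths that do not come from states.

\begin{lemma}\label{lem:anchor}
If $M$ is a sufficiently large constant, then every optimal warping path between $\gamma$ and $C_{\pi(b)}$ is of the form $\pi(b')$ for a state $b'$.
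\end{lemma}
\begin{proof}
For $j<\ell$ we have $\norm{a_\ell-a_j}\geq2\mu^{\ell-1}-2\sum_{i=1}^{\ell-2}\mu^i\geq\mu^{\ell-1}$. With~\eqref{eq:center}, it follows for large $M$ that
\begin{equation}\label{eq:far}
\norm{a_j-c_\ell}\geq\mu^{j-1}/2>\norm{a_j-c_j}\qquad\text{for all }\ell\neq j .
\end{equation}
Fix an optimal path. A \emph{witness} for $j$ is a pair on this path that matches a copy of $a_j$ to $c_j$. The two ends of the path are witnesses for $1$ and $k$. Suppose that some index has no witness. Then there are indices $u$ and $v\geq u+2$ that have witnesses, while $v-1$ has none. Between these two witnesses, the copies of $a_{v-1}$ alone cost at least $M\mu^{2v-4}/4$ by~\eqref{eq:far}. The path $\pi(b)$ also passes through both witnesses, and by~\eqref{eq:center} its part between them costs $\sum_{j\leq v}O(\mu^{2j})=O(\mu^{2v})$. For large $M$, substituting this part gives a cheaper path, a contradiction.

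So we can fix a witness for every $j$. Between the witnesses for $j$ and $j+1$, the path matches an initial part of the points to $c_j$ and a final part to $c_{j+1}$, and the two parts share at most one point. The final part contains no copies of $a_j$, since by~\eqref{eq:far} it would be cheaper to match them to $c_j$ only. Likewise, the initial part contains no copies of $a_{j+1}$. Finally, no point of $G_j$ is shared: it differs from both centers, so dropping one of its two pairs would reduce the cost. Thus the path comes from a state.
\end{proof}

\begin{lemma}\label{lem:rules}
If $M$ is a sufficiently large constant, then the optimal warping path between $\gamma$ and $C_{\pi(b)}$ is unique. It equals $\pi(b')$, where $b'$ arises from $b$ by one step of the rules.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:anchor} we only have to optimise over states $b'$. This problem splits over the gadgets: $b'_j$ has to be a value $\beta\geq0$ that maximises $g_{j,1}+\dots+g_{j,\beta}$, where the empty sum is $0$. Let $M$ be so large that the errors in Lemma~\ref{lem:gain} are smaller than $\frac12$. They then affect none of the signs below.

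A switch takes the value $1$ if~\eqref{eq:switch} is positive and the value $0$ if it is negative. The expression is positive if $y_{b_{j+1}}\geq1$ and negative if $y_{b_{j+1}}=-3$. If $y_{b_{j+1}}=0$, it is positive when $b_j=1$ or $y_{b_{j-1}}\geq2$, and negative otherwise. This is the switch rule.

For a counter, note that $\abs{h_t}\leq103$ and $\abs{r_t}\leq103\cdot207+200<\mu^2/40$. Suppose first that $b_{j+1}=1$. For every $\beta\geq1$, summing~\eqref{eq:counter} gives
\[
g_{j,1}+\dots+g_{j,\beta}\leq2\mu^2(8+7+\dots+1)+\mu^2(y_\beta-y_0)+\mu^2\leq(72-98+1)\mu^2<0,
\]
so $b'_j=0$. Now suppose that $b_{j+1}=0$. Then $g_{j,t}$ is positive for $t\leq b_j$ and negative for $t\geq b_j+2$. In particular, a counter at $8$ stays there. If $b_j<8$, the counter advances by one or stays, according to the sign of the gain for $t=b_j+1$. For this $t$, expression~\eqref{eq:counter} equals $h_tb_{j-1}+\eps_t$. Since $h_4=1$ and $h_8=2$, this is negative if $t\in\{4,8\}$ and $b_{j-1}=0$, and positive otherwise. This is the counter rule.
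\end{proof}

It remains to count the steps. We say that a counter is \emph{at rest} if its value is $0$, and that a switch is at rest if its value is $1$.

\begin{lemma}\label{lem:count}
Let $T_N=8(2^N-1)$, and let all gadgets be at rest at time $0$. Then the top counter $G_{2N-1}$ has a value in $\{1,\dots,7\}$ at the times $1,\dots,T_N-1$. At time $T_N$ its value is $8$, and all other gadgets are at rest.
\end{lemma}
\begin{proof}
We use induction on $N$. For $N=1$, the boundary values let the only counter run from $0$ to $8$ without waiting.

Let $N\geq2$ and $T=T_{N-1}$. We follow the triple $(b_{2N-3},b_{2N-2},b_{2N-1})$ and call $G_1,\dots,G_{2N-4}$ the lower gadgets. If the lower gadgets are at rest and $b_{2N-3}\in\{0,8\}$, then the rules leave them at rest in the next step. Starting from $(0,1,\beta)$ with $\beta\in\{0,4\}$ and the lower gadgets at rest, we claim that the run is
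\[
(0,1,\beta)\to(0,1,\beta+1)\to(0,0,\beta+2)\xrightarrow{\;T\text{ steps}\;}(8,0,\beta+3)\to(8,1,\beta+3)\to(0,1,\beta+4),
\]
with the lower gadgets at rest in each displayed state. The four single steps can be read off from the rules.

Consider the long arrow. As long as $b_{2N-2}=0$, the gadgets $G_1,\dots,G_{2N-3}$ evolve like the chain for $N-1$ started at rest. The first step leads to $(1,0,\beta+3)$. From then on, the switch stays at $0$ and the top counter waits as long as $b_{2N-3}\in\{1,\dots,7\}$. By induction, this ends after exactly $T$ steps in total, with $b_{2N-3}=8$ and the lower gadgets at rest. This proves the claim.

Applying the claim for $\beta=0$ and then for $\beta=4$ proves the lemma, since $2(T_{N-1}+4)=T_N$.
\end{proof}

The lower bound follows.

\begin{theorem}\label{thm:lower}
For all $k\geq2$ and $n\geq1$ there are $n$ point sequences of length $m=\Theta(k)$ in the plane, and an initial assignment map, on which DBA performs more than $8(2^{\lfloor k/2\rfloor}-1)$ iterations.
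\end{theorem}
\begin{proof}
Fix a constant $M$ as in Lemma~\ref{lem:rules}. Then $\gamma$ has length $kM+9N-1=\Theta(k)$. Take $n$ copies of $\gamma$ and start each of them with the path $\pi(b)$, where $b$ is the state with all gadgets at rest. While all copies use the same path, the centroids are the same as for one copy. By Lemma~\ref{lem:rules}, each iteration therefore performs one step of the rules on every copy, and the optimal paths are unique.

By Lemma~\ref{lem:count}, the top counter first reaches $8$ at time $T_N$. No earlier state can be a fixed point of the rules, so each of the first $T_N$ iterations changes the assignment map. By~\eqref{eq:drop}, DBA stops in none of them.
\end{proof}

\begin{remark}
The run is determined by finitely many strict inequalities that depend continuously on the input. A sufficiently small perturbation therefore preserves it, and Theorem~\ref{thm:lower} also holds with all $nm$ input points pairwise distinct.
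\end{remark}

\section{Conclusions}

The exponential lower bound for DBA can be proved without the one for $k$-means, and it does not depend on any interaction between different input sequences. Our argument does not in turn reprove Vattani's theorem. Lemma~\ref{lem:anchor} and the reset of a counter both rely on the order constraint, under which a point need not be matched to its nearest center.

We leave two questions open. The construction uses one direction to store the value of a counter and the orthogonal direction to communicate with the switches, so it says nothing about sequences on the line. Also, the bound of Theorem~\ref{thm:smoothed} is still exponential in $n/d$, and we do not know whether it can be made polynomial in all parameters.

\end{document}
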